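# A Phase Transition in the Minimax Rate for the Mixing Weights of Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the mixing weights of symmetric two-component Mixed Linear Regression (2MLR) can be estimated from $n$ samples in dimension $d$. Luo and Hashemi controlled the weight error of the Expectation-Maximization (EM) algorithm through the angle between its iterate and the true regression vector. For fixed unequal weights, their bound vanishes only when $n/d\to\infty$. We determine the minimax rate, up to universal constants, for every $n$, $d$ and signal-to-noise ratio (SNR). In the noiseless setting with $n\asymp d$, the rate is $n^{-1/4}$ below $n=d/2$, $n^{-1/2}$ above it, and $n^{-1/3}$ in a window of width $d^{2/3}$ around it. The lower bound rests on a non-asymptotic recurrence for the posterior overlap, which limits the angle that any estimator can reach. The matching estimator averages U-statistics of growing order and never estimates the regression vector.

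## 1 Introduction

A mixture of regressions has two kinds of parameters: the regression vectors, and the proportions of the population that follow them. This paper concerns the proportions in the symmetric model

$$y=(-1)^{z+1}\,\theta^*\cdot x+\xi. \tag{1}$$

Here $x\in\mathbb R^d$ is the covariate, $\xi$ is noise, and the hidden label $z\in\{1,2\}$ has law $\pi^*$. Up to a swap of the labels, $\pi^*$ is determined by the *imbalance* $\delta:=|\pi^*(1)-\pi^*(2)|$.

Luo and Hashemi [1] showed that the noiseless population EM iterates lie on a cycloid, parameterized by the angle $\varphi$ between the previous iterate and the hyperplane orthogonal to $\theta^*$. The weight update returns the imbalance $\frac2\pi\varphi\delta$ [1, Corollary 3.3]. At the finite-sample level they state a weight error of order

$$\delta\sqrt{d/n}+1/\sqrt n \tag{2}$$

at constant confidence, for $n$ at least a large multiple of $d$ [1, Theorem 5.1].

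Their update formula suggests that much more is possible. EM needs $\varphi\to\pi/2$ to remove its bias. If the factor $\frac2\pi\varphi$ could be divided out, any nonzero angle would do, and the error would be about $1/(\varphi\sqrt n)$. We prove matching upper and lower bounds of this form, with an explicit function $\tau$ of $n$, $d$ and the SNR in the role of $\varphi^2$.

**Related Works.** Balakrishnan et al. [3] and Kwon et al. [4] analyzed EM for 2MLR with known equal weights. Luo and Hashemi [2] refined the analysis of unknown weights in [1], still for EM with more samples than dimensions. For Gaussian mixtures, Weinberger and Bresler [5] studied the estimation of the weight when the mean is held fixed. Gu and Obuchi [6] observed, through message passing, that imbalance removes the phase in which the mean is undetectable.

Since $\mathbb E[yx]=\pm\delta\theta^*$, the imbalance can be read from a quadratic functional. This gives the rate $d^{1/4}/\sqrt n$, familiar from signal detection and variance estimation in linear regression [7, 8, 9]. Noiseless balanced 2MLR is real phase retrieval, for which Mondelli and Montanari [10] located the weak recovery threshold at $n/d=1/2$. Barbier et al. [11] obtained the limiting optimal errors of generalized linear models at a fixed ratio $n/d$. These two works concern the regression vector and do not resolve the critical window.

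The exponent $1/3$ is familiar from critical mean-field spin glasses [12] and from information-percolation bounds for synchronization [13]. Du et al. [14] recently analyzed symmetric perceptron models up to and including criticality. We know of no earlier result that gives the minimax rate for the mixing weights across the threshold.

Our tools have precedents. The lower bound uses the cavity method with Gaussian side information [12, 15] and a reweighted form of the conditioned second moment method [16]. The upper bound uses chains of distinct samples, as in higher-order influence functions [17], learnability estimation [9] and self-avoiding walk estimators [18]. Its diagram count is in the spirit of Feldheim and Sodin [19], and its selection rule is of Lepski's type [20].

**Contributions.**

- We prove a lower bound on the weight error of every estimator, for all $n$, $d$ and SNR. In the noiseless setting, the rate $n^{-1/2}$ is impossible unless $n/d$ stays bounded away from $1/2$ from above.
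- We construct an estimator that matches the lower bound without logarithmic factors. It removes the first term of (2) as soon as $n\ge(\frac12+c)d$, including sample sizes at which the standard M-step is undefined.
- We resolve the transition between these regimes. Its window has width $d^{2/3}$, and the rate inside it is $n^{-1/3}$.

## 2 Problem Setup

**Notation.** We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. Inner products are written with a dot. Angle brackets are reserved for posterior averages.

**Assumptions.** We observe $n$ independent samples from (1). The variables $x\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,\sigma^2)$ and $z$ are independent, and $\theta^*\ne0$. The SNR is $\eta:=\|\theta^*\|/\sigma\in(0,\infty]$. The estimator is given $\|\theta^*\|$ and $\sigma$, which only strengthens the lower bound. Proposition 5.4 removes the knowledge of $\|\theta^*\|$ in the noiseless setting.

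After rescaling $y$, and swapping the labels if needed,

$$y=\alpha\,\varsigma\,(x\cdot u^*)+\sqrt{1-\alpha^2}\,\xi',\qquad \alpha:=(1+\eta^{-2})^{-1/2}\in(0,1].$$

Here $\|u^*\|=1$, $\xi'\sim\mathcal N(0,1)$, and the sign $\varsigma$ has mean $\delta$.

**Minimax Risk.** The $\ell_1$ error of an estimate $\hat\pi$, minimized over the label swap, equals $|\hat\delta-\delta|$, where $\hat\delta$ is the imbalance of $\hat\pi$. We therefore define

$$\operatorname{Risk}(n,d,\eta):=\inf_{\hat\delta}\ \sup_{\|u^*\|=1,\ \delta\in[0,1]}\mathbb E|\hat\delta-\delta|.$$

**Threshold-Relevant Quantities.** Let $N:=n\alpha^4$, $\beta:=\delta/\alpha$ and $\Delta:=2N-d$. Define

$$\tau:=\begin{cases}|\Delta|^{-1/2},&\Delta\le-d^{2/3},\\ d^{-1/3},&|\Delta|\le d^{2/3},\\ (\Delta/d)\wedge1,&\Delta\ge d^{2/3},\end{cases}\qquad\qquad r:=1\wedge\frac1{\alpha\sqrt{n\tau}}.$$

The function $\tau$ is continuous in $\Delta$ and satisfies $d^{-1/2}\le\tau\le1$.

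## 3 Minimax Rate for the Mixing Weights

**Theorem 3.1 (Minimax Rate across All SNR).** For all $n,d\ge1$ and $\eta\in(0,\infty]$,

$$c\,r\le\operatorname{Risk}(n,d,\eta)\le C\,r.$$

The two inequalities are Theorems 4.1 and 5.1.

**Special cases.** Both corollaries follow by substitution.

**Corollary 3.2 (Noiseless Setting).** For $\eta=\infty$, the minimax risk has the following order.

| Regime | Minimax risk |
|---|---|
| $2n\le d-d^{2/3}$ | $1\wedge (d-2n)^{1/4}n^{-1/2}$ |
| $d-d^{2/3}\le 2n\le d+d^{2/3}$ | $n^{-1/3}$ |
| $2n\ge d+d^{2/3}$ | $(2n-d)^{-1/2}$ |

For example, raising $n$ from $0.49d$ to $0.51d$ reduces the optimal error by a factor of order $d^{1/4}$.

**Corollary 3.3 (Price of the Unknown Direction).** Fix $a\in(0,1)$ and let $n_c:=\frac d2(1+\eta^{-2})^2$. Up to constants depending only on $a$, the minimax risk is the minimum of $1$ and

$$\frac{d^{1/4}}{\alpha\sqrt n}\ \text{ if } n\le(1-a)n_c,\qquad \frac{d^{1/6}}{\alpha\sqrt n}\ \text{ if } \Big|\frac n{n_c}-1\Big|\le d^{-1/3},\qquad \frac1{\alpha\sqrt n}\ \text{ if } n\ge(1+a)n_c .$$

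Because the constants do not depend on $\eta$, this covers weakly separated mixtures, for which $\alpha\asymp\eta\to0$.

## 4 Lower Bound Analysis

Let $u^*$ be uniform on the sphere, and let $P_\delta$ be the resulting law of the $n$ samples.

**Theorem 4.1 (Indistinguishable Mixing Weights).** There is a universal $c_*\in(0,1)$ such that $\operatorname{TV}(P_{c_*r},P_0)\le\frac12$. Consequently, $\operatorname{Risk}(n,d,\eta)\ge c_*r/4$.

**Proof Sketch of Theorem 4.1.** The full proof is in Appendix B. We work with $\alpha<1$ and pass to the noiseless limit at the end.

For $\lambda\ge0$, introduce side information $w=\sqrt\lambda\,u^*+\zeta$, with independent $\zeta\sim\mathcal N(0,I_d)$. Let $\langle\cdot\rangle_\lambda$ denote the average over independent draws $u,u'$ from the posterior of $u^*$ given $w$ and the first $n-1$ samples. Put

$$R:=u\cdot u',\qquad q(\lambda):=\mathbb E\langle R\rangle_\lambda=\mathbb E\|\langle u\rangle_\lambda\|^2 .$$

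The overlap $R$ controls the information about the weights.

**Proposition 4.2 (Information and Overlap).**
$$\operatorname{KL}(P_\delta\|P_0)\le2n\alpha^2\delta^2\ \mathbb E\Big\langle\frac{|R|}{1-|R|}\Big\rangle_0 .$$

It remains to show that $|R|$ is of order at most $\tau$. The difficult case is $2N\approx d$. Let $\epsilon_0:=1/4000$ and let $d_0$ be a large universal constant. Call $\epsilon$ *admissible* if

$$d\ge d_0,\qquad d^{-1/3}\le\epsilon\le\epsilon_0,\qquad \frac d4\le N\le\frac{(1+\epsilon)d}2,\qquad N\beta^2\le d\epsilon^2. \tag{3}$$

Set $t:=\sqrt{1000\epsilon}\le\frac12$. A second moment argument confines the overlap to $|R|\le t$.

**Proposition 4.3 (Localization).** If $\epsilon$ is admissible and $\lambda\le d\epsilon^2$, then
$$\mathbb E\big\langle(1-R^2)^{-3}\mathbf 1\{|R|>t\}\big\rangle_\lambda\le e^{-d^{1/3}}.$$

This gives order $\sqrt\epsilon$, whereas we need order $\epsilon$. It does allow us to expand the effect of one more sample to second order, and the second-order term has a favorable sign.

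**Proposition 4.4 (Recurrence for the Overlap).** If $\epsilon$ is admissible and $\lambda=d\epsilon^2$, then
$$(d-2N)\,q(\lambda)+2N\,q(\lambda)^2\le Cd\epsilon\,\big(\epsilon+q(4\lambda)\big).$$

Solving the recurrence gives the required bound.

**Proposition 4.5 (Overlap Bound).** Suppose that $d\ge d_0$, $N\ge d/4$, $\Delta\le\epsilon_0d$ and $n\alpha^2\delta^2\le1/\tau$. Then $\epsilon_*:=\tau\vee(d\tau)^{-1/2}$ is admissible, and
$$\mathbb E\big[\langle R^2\rangle_0^{1/2}\big]\le C\tau.$$

Note that $\langle R^2\rangle^{1/2}$ is the Frobenius norm of $\langle uu^\top\rangle$. Under these hypotheses, every estimate of $\theta^*$ from the same samples therefore has $\mathbb E\sin^2\varphi\le C\tau$. In this sense $\tau$ plays the role of the squared angle.

## 5 Upper Bound Analysis

**Theorem 5.1 (Optimal Estimator).** The estimator $\hat\delta$ in (4) satisfies $\mathbb E|\hat\delta-\delta|\le Cr$ for every $u^*$ and $\delta$.

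**Proof Sketch of Theorem 5.1.** The full proof is in Appendix C. We assume $n\ge2$, since $r=1$ when $n=1$. Let

$$a_i:=\frac{y_ix_i}{\alpha^2},\qquad A_i:=\frac{(y_i^2-1)(x_ix_i^\top-I_d)}{2\alpha^2},$$

so that $\mathbb Ea_i=\beta u^*$ and $\mathbb EA_i=u^*u^{*\top}$. Let $U_l$ be the average of

$$a_{i_0}^\top A_{i_1}\cdots A_{i_l}a_{i_{l+1}}$$

over all ordered tuples of distinct indices, and put $V_L:=\frac1L\sum_{l=0}^{L-1}U_l$. Each $V_L$ is unbiased for $\beta^2$. The statistic $U_0$ is the usual quadratic estimator, and longer chains reduce the variance when $\beta$ is small.

**Proposition 5.2 (Variance of the Chain Average).** Let $\gamma:=d/(2N)$ and $\Lambda:=\sum_{k=0}^L\gamma^k$. There is a universal $c_0>0$ such that, if $\beta L\le2$, $\gamma^L\le e$ and $L^2\Lambda\le c_0N$, then
$$\operatorname{Var}V_L\le\frac{C\Lambda}{NL^2}.$$

Put $\bar r:=(N\tau)^{-1/2}$, so that $r=1\wedge\alpha\bar r$. Let $M:=d\tau^2$ if $\Delta<d^{2/3}$, and $M:=\infty$ otherwise. For a small universal $c_1$, define
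$$L(b):=1\vee\big\lfloor c_1(b^{-1}\wedge M)\big\rfloor.$$

**Proposition 5.3 (Choice of Length).** If $b\ge\bar r$ and $\beta\le4b$, then $\operatorname{Var}V_{L(b)}\le C\bar r^2b^2$.

The estimator tests each candidate value $b$ with the length suited to it. For integers $k\ge0$ and $b\in[2^k\bar r,2^{k+1}\bar r)$, let $W(b):=V_{L(2^k\bar r)}$. With $\sup\emptyset:=0$, define

$$\hat\beta:=\sup\{b\ge\bar r:\ W(b)\ge b^2\},\qquad\hat\delta:=1\wedge\alpha\hat\beta. \tag{4}$$

In the noiseless setting, the norm of $\theta^*$ need not be known.

**Proposition 5.4 (Unknown Norm).** Let $\sigma=0$. There is a randomized estimator $\tilde\delta$ that does not use $\|\theta^*\|$ and satisfies
$$\lim_{K\to\infty}\ \sup_{n,d,\theta^*,\pi^*}\mathbb P\big(|\tilde\delta-\delta|>Kr\big)=0 .$$

## 6 Conclusion

We determined the minimax rate for the mixing weights of symmetric 2MLR at all sample sizes, dimensions and noise levels. The weights can be estimated at the parametric rate once the sample size exceeds the weak recovery threshold by a constant factor. In the critical window every estimator loses a factor $d^{1/6}$, and a constant factor below the threshold it loses $d^{1/4}$. These lower bounds apply in particular to EM and all of its variants.

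Our upper bound is statistical, and we make no claim that (4) can be computed in polynomial time. Two questions remain open: whether a debiased EM iteration attains the critical rate, and what the rate is when a small SNR is itself unknown.

# Appendix

The appendix has three parts.

- Appendix A collects facts about Hermite expansions.
- Appendix B proves the results of Section 4.
- Appendix C proves the results of Section 5.

## A Lemmas: Hermite Expansions

Let $\mathrm{He}_k$ be the monic Hermite polynomials and $h_k:=\mathrm{He}_k/\sqrt{k!}$. Let $Q$ be the law under which all observed coordinates are independent standard Gaussians. For unit vectors $u,u'$ with $R=u\cdot u'$,
$$\mathbb E_Q[h_j(x\cdot u)h_k(x\cdot u')]=\mathbf 1\{j=k\}R^k.$$

For $|a|<1$, let $\Psi_a(g,y)$ be the ratio of the $\mathcal N(ag,1-a^2)$ density to the $\mathcal N(0,1)$ density at $y$. Mehler's formula states that $\Psi_a(g,y)=\sum_ka^kh_k(g)h_k(y)$. For $\alpha<1$, a sample with direction $u$ thus has density $\ell_u=\ell(x\cdot u,y)$ with respect to $Q$, where

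$$\ell(g,y)=\tfrac{1+\delta}2\Psi_\alpha+\tfrac{1-\delta}2\Psi_{-\alpha}=\sum_k\psi_kh_k(g)h_k(y),\qquad\psi_k:=\begin{cases}\alpha^k,&k\text{ even},\\ \beta\alpha^{k+1},&k\text{ odd}.\end{cases} \tag{5}$$

Let $\ell^{\rm e}$ and $\ell^{\rm o}$ be the even and odd parts of $\ell$ in $y$. Then $\ell^{\rm e}$ is the density for $\delta=0$, we have $|\ell^{\rm o}|\le\delta\ell^{\rm e}$, and

$$\mathbb E_Q[\ell^{\rm e}_u\ell^{\rm e}_{u'}]=\frac1{1-\alpha^4R^2},\qquad\mathbb E_Q[\ell^{\rm o}_u\ell^{\rm o}_{u'}]=\frac{\delta^2\alpha^2R}{1-\alpha^4R^2},\qquad \mathbb E_Q[\ell^{\rm e}_u\ell^{\rm o}_{u'}]=0. \tag{6}$$

We also use four standard facts.

- **(F1)** For independent uniform $u,u'$ and $d\ge3$, the density of $R$ is at most $\sqrt d\,(1-R^2)^{(d-3)/2}$.
- **(F2)** Bernoulli's inequality gives $1-\alpha^4R^2\ge(1-R^2)^{\alpha^4}$.
- **(F3)** For a scalar or vector-valued polynomial $f$ of degree at most $k$ and $2\le p<\infty$, we have $\|f\|_{L^p(Q)}\le C_{k,p}\|f\|_{L^2(Q)}$, with a constant free of the dimension. This is Gaussian hypercontractivity [21, Chapter 5].
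- **(F4)** If $H$ is a mixture of functions $h_k(x\cdot u)$ with $k$ fixed, then $\mathbb E_Q[\|x\|^2H^2]=(d+2k)\mathbb E_QH^2$. This follows by integrating by parts twice.

## B Proofs for the Lower Bound

Until the last paragraph of this appendix, $\alpha<1$.

### B.1 Proof of Proposition 4.2

The law of $(x_i,|y_i|)_{i\le n}$ does not depend on $\delta$. Under $P_0$, the signs of the $y_i$ are independent fair signs, independent of these data. Hence the divergence equals $n\log2$ minus the conditional entropy of the signs under $P_\delta$.

Conditioning reduces entropy, and a sign with mean $b$ has entropy at least $\log2-b^2$. By the chain rule and exchangeability,
$$\operatorname{KL}(P_\delta\|P_0)\le n\,\mathbb Eb^2,$$
where $b$ is the conditional mean of $\operatorname{sgn}y_n$ given $x_n$, $|y_n|$ and the other samples.

Let $Z^{\rm e}=\langle\ell^{\rm e}_u\rangle_0$ and $Z^{\rm o}=\langle\ell^{\rm o}_u\rangle_0$. Given the other samples, the last one has density $Z^{\rm e}+Z^{\rm o}$ with respect to $Q$, and $b^2=(Z^{\rm o}/Z^{\rm e})^2$. Thus $\mathbb Eb^2=\mathbb E\,\mathbb E_Q[(Z^{\rm o})^2/Z^{\rm e}]$.

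Separating the cases $Z^{\rm e}\ge\frac12$ and $Z^{\rm e}<\frac12$, and using $|Z^{\rm o}|\le\delta Z^{\rm e}$ in the second,
$$(Z^{\rm o})^2/Z^{\rm e}\le2(Z^{\rm o})^2+2\delta^2(Z^{\rm e}-1)^2 .$$
By (6), the $Q$-expectation of the right side is $2\delta^2\langle\alpha^2R/(1-\alpha^2R)\rangle_0$. The claim follows. ∎

### B.2 Proof of Proposition 4.3

Let $\mathcal L_u=e^{\sqrt\lambda\,w\cdot u-\lambda/2}\prod_{i<n}\ell_u(x_i,y_i)$ be the likelihood ratio against $Q$, and let $du$ be the uniform probability measure. For $v\in[t,1)$ put
$$Z_1=\int\mathcal L_u\,du,\qquad Z_2=\iint_{|R|\ge v}\mathcal L_u\mathcal L_{u'}\,du\,du'\le Z_1^2 .$$
Then
$$p_v:=\mathbb E\langle\mathbf 1\{|R|\ge v\}\rangle_\lambda=\mathbb E_Q[Z_2/Z_1]\le\mathbb E_Q\sqrt{Z_2}.$$

For $s\in[0,1)$, let $\omega=\exp(-\frac s2\sum_{i<n}y_i^2)$. By Cauchy–Schwarz,

$$p_v^2\le\mathbb E_Q[\omega^{-1}]\,\mathbb E_Q[\omega Z_2]=\iint_{|R|\ge v}e^{\lambda R}\,K_s^{\,n-1}\,du\,du',\qquad K_s:=\frac{\mathbb E_Q[e^{-sy^2/2}\ell_u\ell_{u'}]}{\sqrt{1-s}}. \tag{7}$$

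**Step 1: a bound on $K_s$.** Put $a=\alpha^2R$. By (5), the integral of $\ell_u\ell_{u'}$ over $x$ is
$$\tfrac{1+\delta^2}2\Psi_a(y,y)+\tfrac{1-\delta^2}2\Psi_{-a}(y,y),\qquad\text{where }\ \Psi_a(y,y)=(1-a^2)^{-1/2}e^{ay^2/(1+a)}.$$
Integrating over $y$ gives
$$\sqrt{1-s}\,K_s=\tfrac{1+\delta^2}2f_++\tfrac{1-\delta^2}2f_-,\qquad f_\pm:=\big((1\mp a)^2+s(1-a^2)\big)^{-1/2}.$$

The ratio $f_+/f_-$ lies between $1$ and $\frac{1+a}{1-a}$, so $|f_+-f_-|\le|a|(f_++f_-)$. Let $s'=s/(1+s)$. The weighted arithmetic–geometric mean inequality, followed by Jensen's inequality for the concave power $s'$, gives
$$\frac{f_++f_-}2\le\frac{(1+s)^{-1/2}}{1-a^2}\sum_\pm\frac{1\pm a}2\Big(\frac{1\mp a}{1\pm a}\Big)^{s'/2}\le(1+s)^{-1/2}(1-a^2)^{-1+s'/2}.$$
Since $s'\ge s/2$,

$$K_s\le(1+\delta^2\alpha^2)\,(1-s^2)^{-1/2}\,(1-\alpha^4R^2)^{-1+s/4}. \tag{8}$$

The right side is at least $1$, so we may raise it to the power $n$ in (7).

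**Step 2: the choice of $s$.** We claim that, for a suitable $s$ and all $|R|\ge t$,

$$K_s^{\,n-1}\le e^{129d\epsilon^2}(1-R^2)^{-N(1-2\epsilon)}. \tag{9}$$

The first factor in (8) contributes at most $e^{N\beta^2}\le e^{d\epsilon^2}$.

If $\alpha^4\ge\frac12$, take $s=8\epsilon$. Then $n\le2d$, so $(1-s^2)^{-n/2}\le e^{128d\epsilon^2}$. Now (F2) gives (9).

If $\alpha^4<\frac12$, take $s=0$. Comparing power series,
$$-\log(1-\alpha^4R^2)\le\alpha^4\Big(R^2+\frac12\sum_{k\ge2}\frac{R^{2k}}k\Big)\le-\alpha^4\Big(1-\frac{R^2}4\Big)\log(1-R^2).$$
Since $R^2\ge8\epsilon$, this gives (9).

**Step 3: integration.** By (3), $N(1-2\epsilon)\le\frac d2(1-\epsilon)$. Combining (7), (9) and (F1),
$$p_v^2\le2\sqrt d\,e^{130d\epsilon^2}(1-v^2)^{(d\epsilon-3)/2}.$$
For $d\ge d_0$ we have $2\sqrt d\le e^{d\epsilon^2}$. Also $e^{131d\epsilon^2}\le(1-v^2)^{-0.131d\epsilon}$, because $v^2\ge1000\epsilon$. Hence $p_v\le(1-v^2)^k$ with $k=d\epsilon/8\ge6$.

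Integrating this tail, the expectation in the proposition is at most
$$\frac k{k-3}(1-t^2)^{k-3}\le2e^{-kt^2/2}\le e^{-d\epsilon^2}\le e^{-d^{1/3}}.\qquad∎$$

### B.3 The Effect of One Sample

Let $\mu$ be any probability measure on the sphere, with average $\langle\cdot\rangle$ and mean $m=\langle u\rangle$. Write $\nabla$ for the spherical gradient in $u$. Define the following functions of a new sample $(x,y)$:
$$Z=\langle\ell_u\rangle,\qquad B=\langle u\ell_u\rangle,\qquad J=\langle\nabla\ell_u\rangle.$$
Also put
$$\Gamma(\mu):=\mathbb E_Q[J\cdot B/Z],\qquad\Xi(\mu):=\big\langle(1-R^2)^{-3}\mathbf 1\{|R|>t\}\big\rangle.$$

**Lemma B.1 (Second-Order Expansion).** Let $0<t\le\frac12$ and $\beta\le t^2$.

(a) For every $\mu$, we have $|\Gamma|\le C\alpha^4\sqrt d\,(1+\Xi)$.

(b) If $\Xi\le t^{24}$, then, with $\kappa:=\langle|R|\rangle+t^2$,
$$\Gamma\le\alpha^4\big(2\|m\|^2-2\|m\|^4+Ct^2\kappa\big).$$

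*Proof.* Write $g=x\cdot u$, $\ell'=\partial_g\ell$, and $\|\cdot\|_p$ for the norm of $L^p(Q)$. Let $H_k=\langle h_k(g)\rangle$ and $G_k=\langle uh_k(g)\rangle$, so that $\|H_k\|_2^2=\langle R^k\rangle$ and $\|G_k\|_2^2=\langle R^{k+1}\rangle$. By (5) and the Hermite recurrences,

$$\begin{aligned}
Z&=\textstyle\sum_k\psi_kH_k\,h_k(y),\qquad\qquad B=\sum_k\psi_kG_k\,h_k(y),\\
F_1:=\langle\ell'\rangle&=\textstyle\sum_k\psi_k\sqrt k\,H_{k-1}\,h_k(y),\\
F_2:=\langle g\ell\rangle&=\textstyle\sum_k\psi_k\big(\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1}\big)h_k(y),\\
F_3:=\langle ug\ell'\rangle&=\textstyle\sum_k\psi_k\big(kG_k+\sqrt{k(k-1)}\,G_{k-2}\big)h_k(y).
\end{aligned}$$

We have $J=xF_1-F_3$, and hence $\Pi:=J\cdot B=F_1F_2-F_3\cdot B$. In each of the five series the terms are orthogonal, and the term of index $k\ge1$ has squared norm at most

$$3k^2\psi_k^2\langle|R|^{k-1}\rangle,\qquad\text{where }\psi_k\le\alpha^{k\vee2}. \tag{10}$$

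**Part (a).** By (10), the norms $\|Z-1\|_2$, $\|B-m\|_2$, $\|F_1\|_2$ and $\|F_3\|_2$ are at most $C\alpha^2\sqrt{1+\Xi}$. Using (F4) as well, $\|J\|_2\le C\alpha^2\sqrt{d(1+\Xi)}$.

Since $\mathbb E_QJ=0$, we have $\Gamma=\mathbb E_Q[J\cdot(B/Z-m)]$. Since $\|B\|\le Z$ pointwise,
$$\|B/Z-m\|\le\|B-m\|+|Z-1|.$$
Cauchy–Schwarz now gives (a).

**Part (b), Step 1: polynomial approximations.** A bar denotes truncation of a series to $k\le25$. By (10), each of the five functions is within $C(\alpha t)^{12}$ of its truncation in $L^2(Q)$.

The hypotheses give
$$\langle R^2\rangle\le2t^2,\qquad\langle|R|^3\rangle\le t^2\kappa,\qquad\langle R^4\rangle\le2t^4,\qquad\|m\|^2\le\kappa,\qquad\beta\le t^2\le t\sqrt\kappa .$$
For polynomials, let $O(\cdot)$ denote a bound in every fixed $L^p(Q)$ norm. By (F3), it suffices to check $p=2$. With $Y:=y^2-1$, the series give

$$\begin{aligned}
\bar Z&=1+\alpha^2H_2Y/\sqrt2+O(\alpha^2t^2),&\bar B&=m+O(t\sqrt\kappa),\\
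\bar F_1&=\alpha^2H_1Y+O(\alpha^2t\sqrt\kappa),&\bar F_2&=H_1(1+\alpha^2Y)+O(t\sqrt\kappa),\\
\bar F_3&=\alpha^2mY+O(\alpha^2t\sqrt\kappa).
\end{aligned}$$

Here $H_1=x\cdot m=O(\sqrt\kappa)$ and $H_2=O(t)$. Therefore $\bar Z-1=O(\alpha^2t)$, and

$$\bar\Pi:=\bar F_1\bar F_2-\bar F_3\cdot\bar B=\alpha^2Y\big(H_1^2(1+\alpha^2Y)-\|m\|^2\big)+O(\alpha^2t\kappa)=O(\alpha^2\kappa). \tag{11}$$

**Step 2: a pointwise bound.** Let $T=2\langle|g|\rangle$, so that $\mu(|g|\le T)\ge\frac12$. Suppose $|g|>T+2|y|/\alpha$ and $|g'|\le T$. Then $|y\mp\alpha g|\ge|y\mp\alpha g'|$ for both signs, and hence $\ell(g,y)\le\ell(g',y)$. Averaging over such $g'$ gives $\ell(g,y)\le2Z$.

Splitting $\langle|g|\ell\rangle$ at the level $T+2|y|/\alpha$, we obtain
$$|F_2|/Z\le4\langle|g|\rangle+2|y|/\alpha.$$
In particular, $\|F_2/Z\|_4\le C/\alpha$.

**Step 3: removing the denominator.** Let $\mathcal G$ be the set of $(x,y)$ on which $|\bar Z-1|\le\frac14$ and each of the five functions is within $(\alpha t)^4$ of its truncation. Step 1 and Markov's inequality give $Q(\mathcal G^c)\le C(\alpha t)^{16}$. By Step 2 and Hölder's inequality,
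$$\mathbb E_Q\big[|\Pi/Z|\mathbf 1_{\mathcal G^c}\big]\le\big(\|F_1\|_2\|F_2/Z\|_4+\|F_3\|_2\big)\,Q(\mathcal G^c)^{1/4}\le C(\alpha t)^4 .$$
The same bound holds for $\mathbb E_Q[|\bar\Pi(2-\bar Z)|\mathbf 1_{\mathcal G^c}]$.

On $\mathcal G$ we have $Z\ge\frac12$, and $|\Pi-\bar\Pi|$ is at most $(\alpha t)^4$ times a function of bounded $L^2$ norm. The identity $1/Z=2-Z+(Z-1)^2/Z$ gives, on $\mathcal G$,
$$|1/Z-(2-\bar Z)|\le4(\bar Z-1)^2+C(\alpha t)^4.$$
Now $\mathbb E_Q[|\bar\Pi|(\bar Z-1)^2]\le C\alpha^6t^2\kappa$ and $t^4\le t^2\kappa$. Hence

$$\Gamma=\mathbb E_Q\bar\Pi-\mathbb E_Q[\bar\Pi(\bar Z-1)]+O(\alpha^4t^2\kappa). \tag{12}$$

**Step 4: the two main terms.** We have $\mathbb E_Q[\bar\ell_u\bar\ell_{u'}]=\sum_{k\le25}\psi_k^2R^k$ and $u'\cdot\nabla R=1-R^2$. Thus
$$\mathbb E_Q\bar\Pi=\Big\langle(1-R^2)\sum_{k=1}^{25}k\psi_k^2R^{k-1}\Big\rangle=2\alpha^4\|m\|^2+O\big(\alpha^4(\beta^2+\langle|R|^3\rangle)\big).$$
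The error here is $O(\alpha^4t^2\kappa)$.

For the second term, we use
$$\mathbb E_QH_2=0,\qquad\mathbb E_Q[H_1^2H_2]=\sqrt2\,\langle(u\cdot m)^2\rangle,\qquad\mathbb EY^2=2,\qquad\mathbb EY^3=8.$$
Together with (11), these give
$$\mathbb E_Q[\bar\Pi(\bar Z-1)]=\alpha^4(2+8\alpha^2)\langle(u\cdot m)^2\rangle+O(\alpha^4t^2\kappa).$$
By Jensen's inequality, $\langle(u\cdot m)^2\rangle\ge\|m\|^4$. Substituting into (12) proves (b). ∎

### B.4 Proof of Proposition 4.4

Let $\mu_\lambda$ be the posterior that defines $\langle\cdot\rangle_\lambda$.

**Lemma B.2 (Two Posterior Inequalities).** For $d\ge2$, $\lambda\ge0$ and $\lambda'>0$:

(a) $(d-1)\,q(\lambda)\le\lambda+n\,\mathbb E\Gamma(\mu_\lambda)$.

(b) $\mathbb E[\langle R^2\rangle_\lambda^{1/2}]\le q(\lambda+\lambda')+1/\lambda'$.

*Proof.* (a) Let $\langle\cdot\rangle_+$ be the posterior average given $w$ and all $n$ samples. Denote its mean by $m_+$ and its covariance by $\Sigma_+$. Apply the spherical identity $\int\nabla f\,du=(d-1)\int uf\,du$ to the posterior density:
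$$(d-1)\,m_+=\sqrt\lambda\,\langle(I-uu^\top)w\rangle_++\sum_{i=1}^n\langle\nabla\log\ell_u(x_i,y_i)\rangle_+ .$$
Take the inner product with $m_+$, and then expectations. The left side becomes $(d-1)\mathbb E\|m_+\|^2$, which is at least $(d-1)q(\lambda)$ by conditional Jensen.

In the first term on the right, we may replace the posterior draw $u$ by $u^*$. The Jacobian of $m_+$ in $w$ is $\sqrt\lambda\,\Sigma_+$. Gaussian integration by parts therefore gives
$$\sqrt\lambda\,\mathbb E\big[m_+\cdot(I-u^*u^{*\top})\zeta\big]=\lambda\,\mathbb E\operatorname{tr}\big((I-u^*u^{*\top})\Sigma_+\big)\le\lambda.$$

The remaining $n$ terms are equal by exchangeability. Form $Z,B,J$ from $\mu_\lambda$ and evaluate them at the last sample. Then $m_+=B/Z$ and $\langle\nabla\log\ell_u(x_n,y_n)\rangle_+=J/Z$. The last sample has conditional density $Z$ with respect to $Q$, so each term equals $\mathbb E\Gamma(\mu_\lambda)$.

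(b) Add independent side information $w'=\sqrt{\lambda'}u^*+\zeta'$. By sufficiency, the pair $(w,w')$ is equivalent to side information of strength $\lambda+\lambda'$. Let $m'$ be the new posterior mean.

Condition on the earlier observations. Put $D=\langle uu^\top\rangle_\lambda$ and $S=\|D\|_F=\langle R^2\rangle_\lambda^{1/2}$. Then
$$\mathbb E[m'\cdot Dw']=\mathbb E[u^*\cdot Dw']=\sqrt{\lambda'}S^2,\qquad\mathbb E\|Dw'\|^2=\lambda'\operatorname{tr}D^3+S^2\le\lambda'S^3+S^2.$$
By Cauchy–Schwarz,
$$\mathbb E\|m'\|^2\ge\frac{\lambda'S^2}{1+\lambda'S}\ge S-\frac1{\lambda'}.$$
Averaging over the earlier observations proves (b). ∎

*Proof of Proposition 4.4.* Admissibility gives $\beta\le2\epsilon\le t^2$, so Lemma B.1 applies to $\mu_\lambda$. By Proposition 4.3,
$$\mathbb E\big[(1+\Xi)\mathbf 1\{\Xi>t^{24}\}\big]\le2t^{-24}\,\mathbb E\Xi\le2d^4e^{-d^{1/3}}.$$
By Lemma B.1(a), the event $\{\Xi>t^{24}\}$ therefore contributes at most $C\alpha^4\epsilon^2$ to $\mathbb E\Gamma$.

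On the complement we use Lemma B.1(b), whose right side is always nonnegative. Write $q=q(\lambda)$. Since $\mathbb E\|m\|^4\ge q^2$, Lemma B.2(a) yields
$$(d-1)q\le\lambda+N\Big(2q-2q^2+C\epsilon\big(\mathbb E\langle|R|\rangle_\lambda+\epsilon\big)\Big).$$
Lemma B.2(b) with $\lambda'=3\lambda$ gives $\mathbb E\langle|R|\rangle_\lambda\le q(4\lambda)+\epsilon$, because $d\epsilon^3\ge1$. The claim follows from $N\le d$ and $q\le1\le\lambda=d\epsilon^2$. ∎

### B.5 Proof of Proposition 4.5

If $\Delta\ge-d^{2/3}$, then $\epsilon_*=\tau=d^{-1/3}\vee(\Delta/d)$. Otherwise $\epsilon_*=(d\tau)^{-1/2}\in[d^{-1/3},d^{-1/4}]$. In both cases
$$\lambda_*:=d\epsilon_*^2\ge1/\tau\ge N\beta^2.$$
So every $\epsilon\in[\epsilon_*,\epsilon_0]$ is admissible, and this interval is nonempty when $d_0$ is large.

Let $f(\epsilon)=q(d\epsilon^2)/\epsilon$. For admissible $\epsilon$ and $q\in[0,1]$,
$$(d-2N)q+2Nq^2=dq^2-\Delta\,q(1-q)\ge dq^2-d\epsilon q.$$
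Proposition 4.4 therefore gives
$$f(\epsilon)^2\le f(\epsilon)+C+2Cf(2\epsilon),\qquad\epsilon_*\le\epsilon\le\epsilon_0.$$

We also have $f(\epsilon)\le1/\epsilon$ for all $\epsilon$. Thus $S:=\sup_{\epsilon\ge\epsilon_*}f(\epsilon)$ is finite and satisfies $S^2\le\epsilon_0^{-2}\vee(S+C+2CS)$. Hence $S$ is bounded by a universal constant.

If $\Delta\ge-d^{2/3}$, this says $q(\lambda_*)\le C\tau$. If $\Delta<-d^{2/3}$, insert $q(4\lambda_*)\le C\epsilon_*$ into Proposition 4.4. This gives $|\Delta|\,q(\lambda_*)\le C\lambda_*=C/\tau$, so again $q(\lambda_*)\le C\tau$.

Finally, Lemma B.2(b) gives
$$\mathbb E[\langle R^2\rangle_0^{1/2}]\le q(\lambda_*)+1/\lambda_*\le C\tau.\qquad∎$$

### B.6 Proof of Theorem 4.1

Let $\delta=c_*r$ and $b:=n\alpha^2\delta^2\le c_*^2/\tau$.

**Case 1: $d<d_0$ or $\Delta>\epsilon_0d$.** Here $\tau\ge c$. Revealing $u^*$ can only increase the divergence. Given $u^*$, the $\chi^2$-divergence for one sample is
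$$\mathbb E_Q\frac{(\ell^{\rm o})^2}{\ell^{\rm e}}=\delta^2\,\mathbb E_Q\Big[\ell^{\rm e}\tanh^2\frac{\alpha gy}{1-\alpha^2}\Big]\le\delta^2\Big(1\wedge\frac{3\alpha^2}{(1-\alpha^2)^2}\Big)\le12\alpha^2\delta^2.$$
Hence $\operatorname{KL}(P_\delta\|P_0)\le12b\le Cc_*^2$.

**Case 2: $d\ge d_0$ and $N<d/4$.** By (6), with $R$ the overlap of two independent uniform vectors,
$$4\operatorname{TV}(P_\delta,P_0)^2\le\Big\|\frac{dP_\delta}{dQ}-\frac{dP_0}{dQ}\Big\|_{L^2(Q)}^2=\mathbb E\,\frac{(1+\delta^2\alpha^2R)^n-1}{(1-\alpha^4R^2)^n}.$$
Symmetrize in $R$, and apply (F1), (F2) and $(d-3)/2-N\ge d/8$. The right side is then at most
$$\sqrt d\int_{\mathbb R}(\cosh(bv)-1)\,e^{-dv^2/8}\,dv=\sqrt{8\pi}\,\big(e^{2b^2/d}-1\big)\le Cc_*^4 .$$
The last step uses $\tau\ge d^{-1/2}$.

**Case 3: all other parameters.** Proposition 4.5 applies. Split at $|R|=t$ and use Proposition 4.3 with $\epsilon=\epsilon_*$:
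$$\mathbb E\Big\langle\frac{|R|}{1-|R|}\Big\rangle_0\le2\,\mathbb E\langle|R|\rangle_0+2e^{-d^{1/3}}\le C\tau.$$
By Proposition 4.2, $\operatorname{KL}(P_\delta\|P_0)\le Cb\tau\le Cc_*^2$.

With Pinsker's inequality, a small universal $c_*$ gives $\operatorname{TV}\le\frac12$ in all three cases.

For $\alpha=1$, let $\alpha\uparrow1$ with $n$ and $d$ fixed. The rate $r$ is continuous in $\alpha$, the two laws converge weakly, and total variation is lower semicontinuous under weak convergence. So the bound persists. Finally, Le Cam's two-point inequality gives $\operatorname{Risk}\ge\frac\delta2(1-\operatorname{TV})\ge c_*r/4$. ∎

## C Proofs for the Upper Bound

### C.1 Proof of Proposition 5.2

**Step 1: diagrams.** View a term of $U_l$ as a path with $l+2$ positions. Each of the two *ends* carries a vector and has one slot. Each *inner* position carries a matrix and has two slots. A *link* between consecutive positions contracts two slots.

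A tuple for $U_l$ and a tuple for $U_{l'}$ determine a partial matching between the two paths, in which positions are matched when they use the same sample. Disjoint tuples have zero covariance. For the other pairs we bound the covariance by the expected product, since both means equal $\beta^2\ge0$.

For independent uniform tuples, a given matching with $v\le L+1$ pairs has probability at most
$$\frac1{n(n-1)\cdots(n-v+1)}\le2n^{-v},$$
because $L^2\le c_0n$.

In the expected product, an unmatched inner position contributes $u^*\otimes u^*$, and an unmatched end contributes $\beta u^*$.

For a matched pair we use the product formula for Hermite tensors [21, Chapter 3]. It writes $\mathrm{He}_i(x)\otimes\mathrm{He}_j(x)$ as a sum over partial pairings between the two sets of slots. A pairing of size $p$ places an identity matrix on each pair and $\mathrm{He}_{i+j-2p}(x)$ on the remaining slots. Moreover, for every polynomial $f$ and all $\alpha\le1$,
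$$\mathbb E[f(y)\,\mathrm{He}_k(x)]=\psi_k\,\mathbb E[f(y)\,\mathrm{He}_k(y)]\,(u^*)^{\otimes k}.$$
So each unpaired slot receives $u^*$, and each pairing has a coefficient equal to $\alpha^{-4}$ times the entry below.

| Matched pair | $p=0$ | $p=1$ | $p=2$ |
|---|---|---|---|
| inner, inner | $6\alpha^4$ | $2\alpha^2$ | $1/2$ |
| end, inner | $3\beta\alpha^4$ | $\beta\alpha^2$ | |
| end, end | $2\alpha^2$ | $1$ | |

A *diagram* consists of $l,l'<L$, a nonempty matching, and a pairing at each matched pair. Its links and pairings form open strands and closed loops. Each strand contributes $u^*\cdot u^*=1$, and each loop contributes $d$. A loop alternates between the two paths, so it has an even number of links. All contributions are nonnegative.

**Step 2: the weight of a diagram.** Join two matched pairs if a two-link loop passes through both, and call the connected components *ladders*. A ladder with $k\ge0$ such loops occupies $k+1$ consecutive positions in each path, in the same or in the opposite order.

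Every pair of a ladder other than its extreme ones has a forced pairing of size $2$, with coefficient $1/(2\alpha^4)$. Set the factors $\beta$ aside, and include the factors $n^{-(k+1)}$ and $d^k$. The ladder then has weight at most
$$12^2\,(2N)^{-(k+1)}d^k=72\,\gamma^k/N.$$

Suppose there are $j+1$ ladders. The unmatched positions of each path form two outer gaps and $j$ inner gaps, any of which may be empty. We charge the remaining factors to the empty gaps.

- Each of the four ends contributes $\beta\le2/L$, unless it is matched to an end. A matched end has an empty outer gap. So the factors $\beta$ total at most $16L^{-4}$, times $L$ for each empty outer gap.
- Every other loop has at least four links, and each of these links crosses an empty inner gap. So these loops contribute at most $d^{1/4}$ for each empty inner gap.

**Step 3: counting.** A diagram is determined by the following data:

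- the sizes of the ladders, in their order along the first path;
- their order and orientations along the second path, with at most $(j+1)!\,2^{j+1}$ choices;
- the pairings at their extreme pairs, with at most $49^{j+1}$ choices;
- the lengths of all gaps.

Each outer gap has length at most $L$, so its weighted sum is at most $2L$.

The inner gaps of one path have total length at most $L$. Summing over the number $i$ of nonempty ones, their weighted sum is at most
$$\sum_{i=0}^j\binom ji\,d^{(j-i)/4}\,\frac{L^i}{i!}\le\frac{(L+jd^{1/4})^j}{j!}.$$

Summing $\gamma^k$ over the size of the first ladder gives at most $\Lambda$. The corresponding sum over the other $j$ ladders is at most $\Lambda^j$. It is also at most $e\binom Lj\le e(eL/j)^j$, because those ladders occupy at most $L$ positions and $\gamma^L\le e$.

Including the normalization $L^{-2}$ from the definition of $V_L$,
$$\operatorname{Var}V_L\le\frac{C\Lambda}{NL^2}\Bigg(1+\sum_{j\ge1}C^j(j+1)!\,\Big(\frac{\Lambda\wedge(eL/j)}N\Big)^j\,\frac{(L+jd^{1/4})^{2j}}{(j!)^2}\Bigg).$$
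Now $j^j\le e^jj!$, and
$$(L+jd^{1/4})^2\,\big(\Lambda\wedge(eL/j)\big)\le2ej\,(L^2\Lambda+L\sqrt d).$$
So the $j$-th term is at most $\big(C(L^2\Lambda+L\sqrt d)/N\big)^j$.

By hypothesis, $L^2\Lambda/N\le c_0$. Since $\gamma\le e$, we have $d\le2eN$, and hence $L\sqrt d/N\le\sqrt{2ec_0}$. For small $c_0$, the series is at most $1$. ∎

### C.2 Proof of Proposition 5.3

Write $L=L(b)$. We use $1/N\le\bar r^2$ throughout.

**Case 1: $L=1$.** We have $\mathbb E[a_ia_i^\top]\preceq3\alpha^{-4}I_d$. The variance formula for a U-statistic of order two gives
$$\operatorname{Var}V_1\le C(\beta^2/N+d/N^2).$$
The first term is at most $C\bar r^2b^2$.

For the second term, $L=1$ means that $M<2/c_1$ or $b>c_1/2$. If $M<2/c_1$, then $d/N^2=M\bar r^4\le C\bar r^2b^2$. If $b>c_1/2$, then $d\le2N+\tau^{-2}$ gives $d/N^2\le2\bar r^2+\bar r^4\le C\bar r^2b^2$.

In the remaining cases $L\ge2$. Then $L\asymp b^{-1}\wedge M$, $\beta L\le4c_1\le2$ and $L^2\le c_1^2N\tau$. In particular $L+1\le n$, so $V_L$ is defined.

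**Case 2: $L\ge2$ and $\Delta\ge d^{2/3}$.** Here $\gamma<1$ and $\Lambda\le1+d/\Delta\le2/\tau$. Thus $L^2\Lambda\le2c_1^2N$. For small $c_1$, Proposition 5.2 applies and gives
$$\operatorname{Var}V_L\le C/(N\tau L^2)\le C\bar r^2b^2.$$

**Case 3: $L\ge2$ and $\Delta<d^{2/3}$.** Here $2/c_1\le M\le d^{1/3}$ and $|\Delta|\le\tau^{-2}=d/M$. Hence $d/4\le N\le d$ and $\gamma\le1+2/M$. Since $L\le c_1M$,
$$\gamma^L\le e,\qquad\Lambda\le2eL,\qquad L^2\Lambda\le8ec_1^3N.$$
For small $c_1$, Proposition 5.2 applies and gives
$$\operatorname{Var}V_L\le\frac C{NL}\le C\Big(\frac bN+\frac1{MN}\Big).$$
Since $N\tau^3\le N/d\le1$, we have $1/N\le\bar r^3$. Since $N\le d$, we have $1/(MN)\le\bar r^4$. Both terms are therefore at most $\bar r^2b^2$. ∎

### C.3 Proof of Theorem 5.1

Each $W(b)$ has mean $\beta^2$. By Proposition 5.3, $\operatorname{Var}W(b)\le C\bar r^2b^2$ whenever $b\ge\bar r\vee(\beta/2)$. Fix $v\ge2\bar r$.

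**Overestimation.** Let $b_0=\beta+v$, and let $b_1<b_2<\cdots$ be the points $2^k\bar r$ that exceed $b_0$. The function $W$ is constant on each $[b_i,b_{i+1})$. So $\hat\beta>\beta+v$ implies $W(b_i)\ge b_i^2$ for some $i$.

Since $b_i-\beta\ge2^{i-1}v$, Chebyshev's inequality gives
$$\mathbb P(\hat\beta>\beta+v)\le\sum_{i\ge0}\frac{C\bar r^2b_i^2}{(b_i^2-\beta^2)^2}\le\sum_{i\ge0}\frac{C\bar r^2}{(b_i-\beta)^2}\le\frac{C\bar r^2}{v^2}.$$

**Underestimation.** The event $\hat\beta<\beta-v$ requires $v<\beta$. Then $b:=\beta-v/2\ge\beta/2\ge\bar r$, and the event implies $W(b)<b^2$. Its probability is at most
$$\frac{C\bar r^2b^2}{(\beta^2-b^2)^2}\le\frac{C\bar r^2}{v^2}.$$

Integrating over $v$ gives $\mathbb E|\hat\beta-\beta|\le C\bar r$. Hence $\mathbb E|\hat\delta-\delta|\le1\wedge C\alpha\bar r\le Cr$. ∎

### C.4 Proof of Proposition 5.4

Let $X$ be the design matrix and $v=Xu^*\sim\mathcal N(0,I_n)$. We always have $r\ge n^{-1/2}$.

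**Case $n>d$.** Given $v$, the range of $X$ is spanned by $v$ and $d-1$ independent Gaussian vectors. Almost surely, it contains no vector obtained from $v$ by changing some, but not all, of the signs. So the equations $|X\theta|=|y|$ determine $\pm\theta^*$, and hence determine the labels up to a swap. Their empirical imbalance has mean error at most $n^{-1/2}$.

**Case $n\le d$.** Discard samples so that $n\le3d/4$. This changes $r$ by at most a constant factor. If fewer than two samples remain, output $0$.

Draw an independent $\chi>0$ with $\chi^2\sim\chi^2_n$. Let $\tilde\delta$ be the estimator (4), with $\alpha=1$, applied to $X$ and $\tilde y:=\chi\,y/\|y\|$. This does not use $\|\theta^*\|$.

The estimator depends on $X$ only through
$$XX^\top=vv^\top+\Omega,$$
where $\Omega$ is Wishart with $d-1$ degrees of freedom, independent of $v$ and the labels. Put $\hat v=v/\|v\|$ and $\tilde v=\chi\hat v\sim\mathcal N(0,I_n)$. Then $\tilde y_i=\varsigma_i\tilde v_i$, and
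$$XX^\top=\tilde v\tilde v^\top+\Omega+D\,\hat v\hat v^\top,\qquad D:=\|v\|^2-\chi^2.$$
Without the last term, the input would have exactly the law covered by Theorem 5.1.

Use an orthonormal basis whose last vector is $\hat v$. By the Bartlett decomposition, the Schur complement $S$ of the leading $(n-1)\times(n-1)$ block of $\Omega$ has law $\chi^2_k$, where $k=d-n\ge n/3$. It is independent of $v$, $\chi$, the labels, and all entries of $\Omega$ other than the last diagonal one. The extra term only replaces $S$ by $S+D$, and $\mathbb ED^2=4n\le12k$.

Fix $T>0$. Outside an event of probability at most $14/T^2$, both $|D|$ and $|S-k|$ are at most $T\sqrt k$. For $k$ large in terms of $T$, the logarithmic derivative of the $\chi^2_k$ density is $O((1+T)/\sqrt k)$ within $2T\sqrt k$ of $k$. On this range, a shift by $D$ therefore changes the density by a factor of at most some $C_T$.

Conditioning on all variables except $S$, and then using Theorem 5.1 with Markov's inequality, we get for $n\ge n_T$
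$$\mathbb P(|\tilde\delta-\delta|>Kr)\le\frac{14}{T^2}+\frac{C\,C_T}K.$$
For $n<n_T$, the probability is zero once $K$ is large, because $r\ge n^{-1/2}$. Letting $K\to\infty$ and then $T\to\infty$ completes the proof. ∎
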